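# A Constraint-Based Criterion for Telling Selection Bias from Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** When cycles, latent variables and selection bias are all allowed, an undirected edge in the output of the Cyclic Causal Inference (CCI) algorithm can stand for either selection or feedback. We determine exactly when conditional independence tells the two apart. The variables that cause selection in every graph compatible with the oracle form the core of an elimination process that generalizes perfect elimination in chordal graphs. Two consequences follow. First, a DAG conditioned on one variable always has the d-separations of a possibly cyclic graph without selection, so a single selection variable in an acyclic system is undetectable by any constraint-based method that allows linear feedback. Second, two selection variables are sometimes detectable, but deciding when is coNP-complete, even at bounded degree. We also show that recognizing maximal almost ancestral graphs is NP-hard.

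## 1. The Problem

An investigator who finds a symmetric association may blame the way the subjects were recruited, or she may conclude that the variables regulate one another. The first diagnosis calls for a new sample, while the second describes the system itself. We would like the data to choose between them.

The choice does not arise under acyclicity. There, an undirected edge in the output of the FCI algorithm certifies selection, and FCI finds all such edges (Zhang, 2008). Strobl (2018) dropped acyclicity for linear systems and introduced CCI, which partially orients a maximal almost ancestral graph (MAAG). A tail in a MAAG says that a variable is an ancestor of its neighbor *or* of a selection variable. This ambiguity is sometimes unavoidable, since a directed cycle has the same separations as an undirected one. CCI leaves open when it can be resolved.

Several earlier works come close. Richardson (1998) compared latent variables, selection and feedback as sources of symmetric associations. Yao and Mooij (2025) treated nonlinear feedback under σ-separation, where a vertex with two non-adjacent undirected neighbors must cause selection. That criterion fails under d-separation, the criterion for linear systems, as a directed 4-cycle shows. Meek and Sadeghi (2026) characterized the mixed graphs that are equivalent to undirected graphs. We need the opposite direction, namely which undirected structures directed mechanisms can produce without selection. Semnani and Robeva (2023) used submodular flows to build cyclic graphs from independence information, without latent or selection variables. Finally, a SAT solver can answer individual queries about small systems (Hyttinen et al., 2013), but it does not characterize the answers.

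The purpose of this paper is to give such a characterization, with no restriction on cycles, latent variables or selection. Sections 2 and 3 provide background, and Section 4 introduces removable sets. Section 5 states the algorithm and its guarantees, Section 6 traces it, and Section 7 gives the details. Sections 8 and 9 treat one and two selection variables, respectively. We conclude in Section 10. The proofs are in the Appendix.

## 2. Graph Terminology

Graphs are finite and have no self-loops. In a directed graph, $\mathrm{Pa}(v)$ denotes the parents of $v$ and $\mathrm{Fam}(v)=\{v\}\cup\mathrm{Pa}(v)$ its *family*. The set $\mathrm{Anc}(Y)$ consists of $Y$ and all vertices with a directed path into $Y$. The *moral graph* of $\mathrm{Anc}(Y)$ is the undirected graph obtained by joining all pairs within the family of each of its vertices.

In an undirected graph $H$, we write $H[A]$ for the subgraph induced by $A$, and $N(K)$ for the vertices outside $K$ with a neighbor in $K$. A *clique* is a possibly empty set of pairwise adjacent vertices. A vertex $v$ is *simplicial* if $N(\{v\})$ is a clique.

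## 3. Explanations of an Oracle

Let $\mathbb G$ be a possibly cyclic directed graph whose vertices are partitioned into $p$ observables $\boldsymbol O$, latent variables $\boldsymbol L$ and selection variables $\boldsymbol S$. For $a,b\in\boldsymbol O$ and $W\subseteq\boldsymbol O\setminus\{a,b\}$, we write $a\perp b\mid W$ when $W\cup\boldsymbol S$ d-separates $a$ and $b$. A conditional independence (CI) oracle reports these relations.

An *explanation* is any directed graph with the same observables and the same relations. It may have different latent and selection variables. Every directed graph admits a faithful linear Gaussian structural equation model (Spirtes, 1995). Thus an algorithm that only sees the oracle cannot exclude any explanation.

The *skeleton* $\Sigma$ joins two observables when no set separates them. For every other pair we fix a minimal separating set $\mathrm{Sep}(a,b)$. The *MAAG* of $\mathbb G$ has skeleton $\Sigma$. Its edge $ab$ has a tail at $a$ if $a\in\mathrm{Anc}(\{b\}\cup\boldsymbol S)$, and an arrowhead there otherwise (Strobl, 2018, Section 6 and Lemma 1).

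Our target is the *selected set*
$$\mathrm{Sel}(\mathbb G)=\mathrm{Anc}(\boldsymbol S)\cap\boldsymbol O .$$
Selection is *detectable* if every explanation has $\boldsymbol S\neq\emptyset$.

We need three further notions.

- Put $\mathrm{cl}(Y)=\mathrm{Anc}(Y\cup\boldsymbol S)\cap\boldsymbol O$, and call $A$ *closed* if $\mathrm{cl}(A)=A$. A *terminal component* of a closed set $A$ is a class $K\subseteq A$ of mutually ancestral observables with no descendant in $(A\setminus K)\cup\boldsymbol S$.
- An observable $v$ is *inert* if $a\perp b\mid W$ implies $a\perp b\mid W\cup\{v\}$ for all $a,b\ne v$ and all $W$. Let $U$ be the set of inert observables. Its complement corresponds to the inducing vertices of Meek and Sadeghi (2026).
- A directed graph *represents* an undirected graph $H$ on $\boldsymbol O$ if $a\perp b\mid W$ holds exactly when $W$ separates $a$ from $b$ in $H$.

## 4. Removable Sets

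Let $K$ be a non-empty set of vertices in an undirected graph $H$.

**Definition 1 (Tough Cover).** A *cover* of $K$ is a list of cliques, each meeting $K$, such that every vertex of $K$ and every edge meeting $K$ lies in some member. For $X\subseteq K$, link two members when they share a vertex of $K\setminus X$, and let $\kappa(X)$ count the resulting connected classes. The cover is *tough* if
$$\kappa(X)\le |X|\qquad\text{for every non-empty }X\subseteq K. \tag{1}$$

**Definition 2 (Removable Set).** The set $K$ is *removable* if $N(K)$ is a clique and $K$ has a tough cover. We say that $H$ *reduces to* $A$ if we can obtain $H[A]$ by deleting zero or more sets, each removable in the graph that remains at its turn.

Taking $X=K$ in (1) shows that a tough cover has at most $|K|$ members. A single vertex is therefore removable exactly when it is simplicial. Deleting only such vertices is the classical test for chordality. Larger removable sets correspond to feedback loops.

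**Definition 3 (Loop System).** A *loop system* for $K$ is a cover $(F_v)_{v\in K}$ with $v\in F_v$ such that the directed graph on $K$ with edges $u\to v$ for $u\in K\cap F_v\setminus\{v\}$ is strongly connected.

**Lemma 1.** *$K$ has a tough cover if and only if it has a loop system.*

A path through a removable set $K$ can be shortened inside the clique $N(K)$. This gives the *shortcut property*: if $H$ reduces to $A$, then $H$ and $H[A]$ agree on all separation statements that involve only vertices of $A$.

## 5. Overview of the Proposed Algorithm

**Algorithm 1: Selection Core**

*Data:* CI oracle. *Result:* $C\subseteq\boldsymbol O$.

1. Find $\Sigma$ and the sets $\mathrm{Sep}(a,b)$, for example with Step 1 of CCI.
2. Call $v$ *cleared* if some non-adjacent pair $a,b$ satisfies $v\notin\{a,b\}\cup\mathrm{Sep}(a,b)$, $v\not\perp a\mid\mathrm{Sep}(a,b)$ and $v\not\perp b\mid\mathrm{Sep}(a,b)$. Let $R$ be the set of observables that are not cleared.
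3. Starting from $\Sigma[R]$, delete removable sets in any order until none is left. Return the remaining vertices as $C$.

Step 2 uses $O(p^3)$ queries, and Step 3 uses none. The algorithm is sound and complete in the following sense.

**Theorem 1.** *Every explanation $\mathbb G'$ satisfies $C\subseteq\mathrm{Sel}(\mathbb G')$, and some explanation attains equality. Selection is detectable if and only if $C\ne\emptyset$.*

We can also describe every selected set that the oracle permits.

**Theorem 2.** *A set $B$ is the selected set of some explanation if and only if $\Sigma[U]$ reduces to $B$. These sets are closed under intersection. The smallest is $C$, and the largest is $U$.*

Now consider an edge $ab$ that is undirected in the MAAG of every explanation. In each explanation, either both endpoints are selected, or neither is selected and both lie in one strongly connected component. Theorem 2 settles which reading applies:

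- If $a\in C$, the edge means selection in every explanation.
- If $a\notin U$, the edge means feedback in every explanation.
- If $a\in U\setminus C$, both readings occur.

## 6. Algorithm Trace

**Example 1.** Take the DAG with paths $o\to m_i\to t_i\to s$ for $i=1,2,3$ and with $m_1\to d\leftarrow m_2$. Let $\boldsymbol S=\{s\}$.

- Step 1 finds the edges $om_i$ and $m_it_i$, the triangle $t_1t_2t_3$, and the edges $m_1d$ and $m_2d$.
- Step 2 clears $d$ and nothing else.
- Step 3 finds no simplicial vertex, so all seven remaining variables are selected in every acyclic explanation. However, the six edges $om_i,m_it_i$ and the triangle form a tough cover of $R$. Hence $C=\emptyset$.

The following graph is an explanation without selection:
$$o\to m_2\to t_2\to t_1\to m_1\to o,\qquad o\to m_3\to t_3\to t_1,\qquad m_1\to d\leftarrow m_2 .$$

**Example 2.** Take $a\to m_i$ for $i=1,2,3$, together with $m_1\to b$, $m_2\to s_1\leftarrow b$ and $m_3\to s_2\leftarrow b$. Let $\boldsymbol S=\{s_1,s_2\}$. Then $\Sigma[R]$ is the complete bipartite graph $K_{2,3}$. Any set of $k$ vertices meets more than $k$ edges, and no clique contains two edges. Nothing is removable, so all five observables cause selection in every explanation.

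## 7. Algorithm Details

### 7.1 Step 2: Isolating the Undirected Part

Strobl (2018, Lemma 5) showed that a cleared variable is never selected. We need more, namely that the remaining variables are arranged in removable layers.

**Lemma 2.** *In every explanation, $R$ is closed. If $A\subseteq R$ is closed, then every terminal component of $A$ is removable in $\Sigma[A]$. Consequently, $\Sigma[A]$ reduces to every closed subset of $A$.*

### 7.2 Step 3: Elimination

Conversely, every reduction comes from a directed graph.

**Lemma 3.** *If $H$ reduces to $B$, then some directed graph $\mathbb D$ without latent variables represents $H$ and has $\mathrm{Sel}(\mathbb D)=B$. If $B=\emptyset$, then $\mathbb D$ has no selection variables.*

The next lemma shows that Step 3 never needs to backtrack.

**Lemma 4.** *If $H$ reduces to both $B_1$ and $B_2$, then $H[B_2]$ reduces to $B_1\cap B_2$. Hence all maximal reductions of $H$ end in the same set, denoted $\mathrm{core}(H)$.*

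### 7.3 Constructing Explanations

Two more lemmas let us shrink and enlarge the selected set without changing the oracle.

**Lemma 5.** *Let $B=\mathrm{Sel}(\mathbb G)$, and let $\mathbb D$ represent $\Sigma[B]$. Then there is an explanation with the same selection variables and selected set as $\mathbb D$. It has no latent variables if $\mathbb G$ and $\mathbb D$ have none.*

**Lemma 6.** *Every selected variable is inert. Adding a selection variable whose only parent is an inert variable does not change the oracle.*

### 7.4 Tractable Cases

**Proposition 1.** *(a) If $\Sigma[R]$ has no triangles, then Step 3 amounts to repeatedly deleting vertices of degree at most one and connected components that are cycles. Selection is then detectable exactly when some component of $\Sigma[R]$ has more edges than vertices.*

*(b) If every edge of $\Sigma[R]$ lies in only one maximal clique, then Step 3 can be run in time $2^{\omega}p^{O(1)}$, where $\omega$ is the largest clique size.*

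## 8. One Selection Variable

A common model of selection has one variable that determines inclusion in the sample. Example 1 is typical of this model.

**Theorem 3.** *Let $\mathbb G$ be a DAG and $s$ one of its vertices. There is a directed graph $\mathbb G'$ on the other vertices such that, for all $a,b,W$, the set $W$ d-separates $a$ and $b$ in $\mathbb G'$ if and only if $W\cup\{s\}$ d-separates them in $\mathbb G$.*

We may afterwards declare any vertices latent or condition on them. An acyclic system with $k\ge1$ selection variables therefore has an explanation with the same latent variables and $k-1$ selection variables. In particular, **one selection variable in an acyclic system is never detectable**. Any undirected edges that FCI finds in such a system are evidence of selection only because FCI excludes feedback.

This is a limitation of CI information. Other features of the distribution can still reveal the selection.

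**Proposition 2.** *Delete $d$ from Example 1, choose a linear Gaussian model with non-zero coefficients, and condition on $s=0$. No linear model with independent errors whose graph is an explanation without selection has the resulting covariance matrix. This holds even if the explanation has latent variables.*

## 9. Two Selection Variables

Example 2 shows that Theorem 3 does not extend to two selection variables. In fact, the problem immediately becomes intractable.

**Theorem 4.** *Given $\mathbb G$, deciding whether selection is detectable is coNP-complete. It remains so when $\boldsymbol L=\emptyset$, the skeleton has maximum degree at most $51$, and $\mathbb G$ is either a DAG with two selection variables or a cyclic graph with one.*

Our reduction is in the spirit of the proof by Verma and Pearl (1993) that recognizing moral graphs of DAGs is NP-complete. Here the obstruction is a shortage of vertices to serve as the children of cliques. The same construction has two consequences for CCI.

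**Corollary 1.** *(a) Given a DAG with two selection variables and a tail that FCI orients from its oracle, it is coNP-hard to decide whether that tail appears in the MAAG of every explanation.*

*(b) It is NP-hard to decide whether a mixed graph is the MAAG of some directed graph.*

Strobl (2018, Section 10.5) measured the fraction of FCI's endpoints that CCI retains. Part (a) shows that computing the endpoints that a sound algorithm *can* retain is intractable. Part (b) shows that the necessary condition behind CCI's orientation rules (his Lemma 10) cannot be strengthened to a polynomial-time characterization of MAAGs unless P = NP. In contrast, Yao and Mooij (2025) characterize the σ-separation analogues of MAAGs by simple graphical conditions.

## 10. Conclusion

Conditional independence forces a variable to cause selection exactly when that variable survives the elimination of removable sets. In an acyclic system, no variable survives with one selection variable, and survival is coNP-complete to decide with two. All of these results assume an oracle, and we have not studied finite samples. Proposition 2 suggests that constraints on the covariance matrix beyond CI can recover some of the lost information.

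## Appendix: Proofs

### A.1 Utility Lemmas

We use the moralization criterion, which also holds in cyclic graphs (Lauritzen et al., 1990; Spirtes, 1995). It states that $Z$ d-separates $a$ and $b$ exactly when $Z$ separates them in the moral graph of $\mathrm{Anc}(\{a,b\}\cup Z)$.

For a closed set $A$, let $\Gamma(A)$ be the graph on $A$ that joins two vertices when the moral graph of $\mathrm{Anc}(A\cup\boldsymbol S)$ has a path between them with only latent interior vertices. The criterion becomes
$$a\perp b\mid W\iff W\text{ separates }a\text{ from }b\text{ in }\Gamma(\mathrm{cl}(\{a,b\}\cup W)). \tag{2}$$
Clearly $\Gamma(A)\subseteq\Gamma(A')$ when $A\subseteq A'$. Intersecting a separating set with $\mathrm{cl}(\{a,b\})$ therefore leaves it separating. It follows that
$$\mathrm{Sep}(a,b)\subseteq\mathrm{cl}(\{a,b\}),\qquad ab\in\Sigma\iff ab\in\Gamma(\mathrm{cl}(\{a,b\})). \tag{3}$$
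Hence $\Sigma[A]\subseteq\Gamma(A)$ for every closed $A$, with equality when $A=\mathrm{Sel}(\mathbb G)$.

**Lemma 7.** *Every terminal component $K$ of a closed set $A$ has a loop system in $\Gamma(A)$.*

*Proof.* Consider the families of the vertices in $\mathrm{Anc}(A\cup\boldsymbol S)$. Link two families when they share a latent vertex, and call the connected classes *groups*. The observables in a group form a clique of $\Gamma(A)$, and every edge of $\Gamma(A)$ lies in such a clique. For $v\in K$, let $F_v$ be the clique of the group containing $\mathrm{Fam}(v)$.

Suppose that one of these families, $\mathrm{Fam}(w)$, contains some $u\in K$. Follow a directed path from $w$ towards $A\cup\boldsymbol S$ up to its first non-latent vertex $v$, which may be $w$. Since $v$ is a descendant of $u$, we have $v\in K$. Consecutive families on the path share a latent vertex, so $\mathrm{Fam}(w)$ is in the group of $\mathrm{Fam}(v)$. Thus $(F_v)$ is a cover.

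A directed path between members of $K$ passes only through $K\cup\boldsymbol L$. Each segment from $u\in K$ to $v\in K$ with a latent interior gives $u\in F_v$. Strong connectivity follows. ∎

To *attach* vertices to a graph means to add new observable or latent vertices whose parents are old observables or new vertices.

**Lemma 8.** *Let $\mathbb D$ and $\mathbb D'$ have the same observables $T$ and the same oracle. If we attach the same vertices with the same parents to both, the resulting graphs have the same oracle.*

*Proof.* Fix $a,b,W$, and put $Y=\{a,b\}\cup W$. Let $Z$ be the new vertices that are ancestors of $Y$. Let $T_0$ be the members of $T$ that are in $Y$ or are parents of $Z$. Neither set depends on whether we use $\mathbb D$ or $\mathbb D'$.

The moral graph of $\mathrm{Anc}(Y\cup\boldsymbol S)$ is the union of the cliques $\mathrm{Fam}(z)$ for $z\in Z$ and the moral graph of $\mathrm{Anc}_{\mathbb D}(T_0\cup\boldsymbol S)$. These two parts meet only in $T_0$. A path from $a$ to $b$ avoiding $W\cup\boldsymbol S$ therefore splits into edges of the first part and segments of the second. Each segment joins two vertices $t,t'\in T_0$ and has its interior outside $T_0\cup\boldsymbol S$. Such a segment exists exactly when $t\not\perp t'\mid T_0\setminus\{t,t'\}$ in $\mathbb D$. This condition is the same in $\mathbb D'$. ∎

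### A.2 Removable Sets

We use the following orientation theorem (Frank and Gyárfás, 1978; see Frank, 2011, Chapter 2). Let $J$ be a 2-edge-connected multigraph with vertex bounds $g(v)\in\mathbb Z_{\ge0}\cup\{\infty\}$. Then $J$ has a strongly connected orientation with all in-degrees at most $g$ if and only if every non-empty vertex set $X$ satisfies
$$\sum_{v\in X}g(v)\ \ge\ \#\{\text{edges inside }X\}+\#\{\text{components of }J-X\}.$$
The existence of such an orientation can be decided in polynomial time.

*Proof of Lemma 1.* Take a loop system and a non-empty $X\subseteq K$. If $u\to v$ and $u\notin X$, then $F_u$ and $F_v$ share $u$ and are linked. By following a directed path to $X$, we see that every class contains $F_x$ for some $x\in X$. Thus (1) holds.

Conversely, take a tough cover. Let $J$ have the vertices of $K$ and the members of the cover as nodes, with two parallel edges between $v$ and $Q$ whenever $v\in Q$. Condition (1) for a singleton shows that $J$ is connected, so it is 2-edge-connected. Put $g=1$ on $K$ and $g=\infty$ elsewhere. For $X\subseteq K$, there are no edges inside $X$, and $J-X$ has $\kappa(X)$ components. The orientation theorem therefore applies.

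Each $v\in K$ then has exactly one incoming edge. Let $F_v$ be the clique from which it comes. Every member of the cover has an outgoing edge, so it equals some $F_v$. A directed segment $u\to Q\to v$ of $J$ gives $u\in F_v$. Hence $(F_v)$ is a loop system. ∎

### A.3 Step 2

*Proof of Lemma 2.* **The set $R$ is closed.** Suppose that the pair $a,b$ clears $v$, and write $Z=\mathrm{Sep}(a,b)$. If $v\in\mathrm{cl}(\{a,b\})$, then (2) and (3) give paths from $a$ to $v$ and from $v$ to $b$ that avoid $Z$ in $\Gamma(\mathrm{cl}(\{a,b\}))$. This contradicts $a\perp b\mid Z$. Thus $v\notin\mathrm{cl}(\{a,b\})$, and in particular $v$ is not selected.

Let $v'$ be an observable descendant of $v$. A directed path from $v$ to $v'$ avoids $\{a,b\}\cup Z\cup\boldsymbol S$, and it gives a path in $\Gamma(\mathrm{cl}(\{v'\}))$. By (2) and the monotonicity of $\Gamma$, the pair $a,b$ also clears $v'$. Hence $R$ is closed.

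**We have $\Gamma(A)=\Sigma[A]$.** Call a walk in $\mathrm{Anc}(A\cup\boldsymbol S)$ *hidden* if all of its interior non-colliders are latent. Two distinct vertices of $A$ are adjacent in $\Gamma(A)$ exactly when a hidden walk joins them. To see this, insert common children into a moral path, or skip the colliders of a walk.

Suppose that a hidden walk joins distinct $a,b\in A$ that are non-adjacent in $\Sigma$. Choose the pair and the walk with the fewest colliders. Some collider $z$ lies outside $\mathrm{Anc}(\{a,b\}\cup\boldsymbol S)$. Otherwise the whole walk would lie in that set, contradicting (3). Follow a directed path from $z$ towards $A\cup\boldsymbol S$ up to its first non-latent vertex $v$. Then $v\in A\setminus\mathrm{cl}(\{a,b\})$.

Appending this path to either half of the walk gives hidden walks from $a$ to $v$ and from $b$ to $v$, both with fewer colliders. Hence $v$ is adjacent to both $a$ and $b$ in $\Sigma$. By (3), $v\notin\mathrm{Sep}(a,b)$. So $v$ is cleared, contradicting $A\subseteq R$.

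**Terminal components are removable.** By Lemma 7, a terminal component $K$ has a loop system in $\Sigma[A]$. In particular, $\Sigma[K]$ is connected. Suppose that $a,b\in N(K)$ are distinct and non-adjacent, where $N$ refers to $\Sigma[A]$. Since $A\setminus K$ is closed, $Z=\mathrm{Sep}(a,b)$ avoids $K$.

For $v\in K$, the graph $\Sigma[K\cup\{a\}]$ is connected, avoids $Z$, and is a subgraph of $\Gamma(\mathrm{cl}(\{a,v\}\cup Z))$. Hence $v\not\perp a\mid Z$, and likewise $v\not\perp b\mid Z$. So $v$ is cleared, a contradiction. Thus $N(K)$ is a clique, and $K$ is removable by Lemma 1.

Finally, if $A'\subsetneq A$ is closed, then $A\setminus A'$ contains a terminal component of $A$. Delete it and repeat. ∎

### A.4 Step 3

For an undirected graph $H$, let $\mathbb D_0(H)$ have the vertices of $H$ as observables without parents. Give it one selection child for each vertex and one common selection child for each edge. By (2), $\mathbb D_0(H)$ represents $H$.

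*Proof of Lemma 3.* We use induction on the number of deletions. If there are none, take $\mathbb D_0(H)$.

Otherwise, let $V$ be the vertex set and $K$ the first deleted set, with loop system $(F_v)$. Attach $K$ to $\mathbb D_0(H-K)$ by setting $\mathrm{Pa}(v)=F_v\setminus\{v\}$. The only closed sets are $V\setminus K$ and $V$, with $\Gamma(V\setminus K)=H-K$ and $\Gamma(V)=H$. By (2) and the shortcut property, this graph represents $H$. Lemma 8 lets us replace $\mathbb D_0(H-K)$ with the graph given by the induction hypothesis. Attaching $K$ does not change the selected set. ∎

*Proof of Lemma 4.* Represent $H$ by a graph with selected set $B_1$, using Lemma 3. Then declare all observables outside $B_2$ latent. By the shortcut property, the new graph represents $H[B_2]$. Its skeleton is $H[B_2]$, and its selected set is $B_1\cap B_2$.

No vertex is cleared, because a vertex connected to both $a$ and $b$ outside $Z$ connects them outside $Z$. Lemma 2 now shows that $H[B_2]$ reduces to $B_1\cap B_2$. If both reductions are maximal, we obtain $B_2\subseteq B_1$ and, by symmetry, $B_1=B_2$. ∎

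*Proof of Proposition 1.* (a) A single vertex is removable exactly when its degree is at most one. If $|K|\ge2$, then strong connectivity forces every $F_v$ in a loop system to be an edge inside $K$. So $K$ is a connected component with at most $|K|$ edges. Such a component either is a cycle or has a vertex of degree at most one. Conversely, a component that is a cycle is removable. These deletions exhaust a component exactly when it has no more edges than vertices.

(b) The hypothesis says that there is no induced $K_4$ minus an edge, so it survives deletions. A removable set $K$ is a component of $H-Q$ for the clique $Q=N(K)$, and there are at most $p^22^\omega$ cliques.

Enlarging each $F_v$ to a maximal clique preserves a loop system. By the hypothesis, every maximal clique meeting $K$ then occurs. Dropping repetitions does not increase $\kappa$. So it suffices to test whether the list of maximal cliques meeting $K$ is tough, which the orientation theorem does in polynomial time. ∎

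### A.5 Constructing Explanations

*Proof of Lemma 5.* We first build a graph $\mathbb G_0$ by attaching vertices to $\mathbb D_0(\Sigma[B])$. Attach the vertices of $\mathbb G$ outside $\mathrm{Anc}(\boldsymbol S)$, keeping the edges among them and the edges from $B$ into them.

Next, restrict the moral graph of $\mathrm{Anc}(\boldsymbol S)$ to its latent vertices. For each connected component $\Lambda$, attach a latent vertex $\ell_\Lambda$. Its parents are the observable neighbors of $\Lambda$ in that moral graph. Its children are the vertices outside $\mathrm{Anc}(\boldsymbol S)$ that have a parent in $\Lambda$.

The graphs $\mathbb G$ and $\mathbb G_0$ have the same closed sets. Fix a closed set $A$, and delete the selection variables from the two corresponding moral graphs. In the one for $\mathbb G$, also contract each $\Lambda$ to $\ell_\Lambda$. These operations do not change $\Gamma(A)$. The two results can differ only in two ways:

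- in edges that belong to $\Gamma(B)=\Sigma[B]$;
- in vertices $\ell_\Lambda$ with no child in $\mathrm{Anc}(A)$, whose neighbors already form a clique of $\Gamma(B)$.

Both versions of $\Gamma(A)$ contain $\Gamma(B)$, so they are equal. By (2), $\mathbb G_0$ is an explanation. Lemma 8 now lets us replace $\mathbb D_0(\Sigma[B])$ with $\mathbb D$. ∎

*Proof of Lemma 6.* Adding a selected variable to $W$ does not change the closure in (2). Hence selected variables are inert.

Let $v$ be inert, and put $Y=\{a,b\}\cup W$. In the enlarged graph, $a\perp b\mid W$ means that $W$ separates $a$ from $b$ in $\Gamma(A)$, where $A=\mathrm{cl}(Y\cup\{v\})$ and both $\Gamma$ and $\mathrm{cl}$ refer to $\mathbb G$. By monotonicity, this implies the same relation in $\mathbb G$.

Conversely, let $a\perp b\mid W$ hold in $\mathbb G$. We may assume $v\notin\mathrm{cl}(Y)$. The class $K$ of $v$ is then a terminal component of $A$ that is disjoint from $Y$. By inertness, every path from $a$ to $b$ in $\Gamma(A)$ that avoids $W$ passes through $v$.

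Suppose that such a path exists. Its two edges at $v$ lie in members of a tough cover of $K$, by Lemmas 7 and 1. Since $\kappa(\{v\})\le1$, these members are joined by a chain of cliques that overlap in $K\setminus\{v\}$. We can therefore bypass $v$ through $K\setminus\{v\}$ while still avoiding $W$. This is a contradiction. ∎

### A.6 Main Results

*Proof of Theorem 1.* Let $B$ be the selected set of an explanation. By Lemma 2, $\Sigma[R]$ reduces to $B$. By Lemma 4,
$$C=\mathrm{core}(\Sigma[R])=\mathrm{core}(\Sigma[B])\subseteq B. \tag{4}$$
Since $\Sigma[B]$ reduces to $C$, Lemmas 3 and 5 give an explanation with selected set $C$. It has no selection variables if $C=\emptyset$. ∎

*Proof of Theorem 2.* In any explanation, give every inert variable its own selection child. By Lemma 6, the result is an explanation whose selected set $\mathrm{cl}(U)$ is contained in $U$. Thus $U$ is closed in every explanation and is itself a selected set. In particular, $U\subseteq R$.

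Lemma 2 shows that $\Sigma[U]$ reduces to every selected set. For the converse, apply Lemmas 3 and 5 to an explanation with selected set $U$. Closure under intersection follows from Lemma 4. ∎

### A.7 One Selection Variable

*Proof of Theorem 3.* Treat every vertex except $s$ as observable. Let $M$ be the moral graph of $\mathrm{Anc}(s)$. For $B=\mathrm{Anc}(s)\setminus\{s\}$ we have $\Sigma[B]=M-s$. By Lemmas 3 and 5, it suffices to show that $M-s$ reduces to $\emptyset$. We restrict the DAG to $\mathrm{Anc}(s)$ and use induction on its size. The claim is trivial if $s$ is the only vertex.

Call $x$ a *bottleneck* if $x$ has a parent and no proper ancestor of $x$ has a child outside $\mathrm{Anc}(x)$. The vertex $s$ is a bottleneck. Choose a bottleneck $x$ with $\mathrm{Anc}(x)$ minimal, and put $K=\mathrm{Anc}(x)\setminus\{x\}$.

Only the families of $K\cup\{x\}$ meet $K$, and they lie inside $K\cup\{x\}$. Hence $N(K)\subseteq\{x\}$. Deleting $K$ from the DAG leaves a DAG with moral graph $M-K$, in which every vertex is still an ancestor of $s$. It remains to find a tough cover of $K$.

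List the sets $Q_w=\mathrm{Fam}(w)\setminus\{s\}$ for those $w\in K\cup\{x\}$ that have a parent. They form a cover of $K$. Fix a non-empty $X\subseteq K$, and call a listed $Q_w$ an *exit* if $w\in X\cup\{x\}$.

Given a listed $Q_w$, follow a directed path from $w$ towards $x$ until it first meets $X\cup\{x\}$. Consecutive families on this path share a vertex of $K\setminus X$. So $Q_w$ is in the same class as an exit $Q_z$, where $z$ is $w$ or a descendant of $w$. Thus every class contains an exit, and there are at most $|X|+1$ exits.

We now save one. Choose $y\in X$ with no proper ancestor in $X$.

1. If $y$ has no parent, then $Q_y$ is not listed, and there are at most $|X|$ exits.
2. If $y$ has a parent, then $y$ is not a bottleneck, by minimality. So some proper ancestor $u$ of $y$ has a child $w\notin\mathrm{Anc}(y)$, and $w\in K\cup\{x\}$. A directed path from $u$ to $y$ meets $X$ only at $y$, and $u\in Q_w$. Hence $Q_w$ is in the class of $Q_y$. It is also in the class of an exit $Q_z$ with $w\in\mathrm{Anc}(z)$, so $z\neq y$. Two exits therefore share a class.

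In both cases $\kappa(X)\le|X|$. ∎

*Proof of Proposition 2.* Let $H$ be the skeleton. The precision matrix after conditioning is $\Omega=T+\beta\beta^{\top}$. Here $T$ is positive definite, and its non-zero off-diagonal entries correspond to the six tree edges. The vector $\beta$ has support $\{t_1,t_2,t_3\}$.

Suppose that a model as in the statement has precision matrix $\Omega$ on its observables. Discard the latent variables without observable descendants. By (2), $\Gamma(\boldsymbol O)=H$. The joint precision form is $\sum_w(q_w^{\top}\xi)^2$, where $q_w$ is supported in $\mathrm{Fam}(w)$ and the $q_w$ are the rows of an invertible matrix. We obtain $\Omega$ by minimizing this form over the latent coordinates.

The groups in the proof of Lemma 7 share no latent vertices, so the minimization splits over groups. Each group contributes a positive semidefinite matrix supported on a clique of $H$. The latent columns of the invertible matrix are linearly independent. So the rank of a contribution is at most the number of families in the group minus the number of latent vertices in it. These bounds sum to seven.

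Each of the seven maximal cliques of $H$ needs a contribution of its own to produce its off-diagonal entries. Hence there is exactly one contribution for each, and it has rank one. The contribution of the triangle has the same three non-zero off-diagonal entries as $\beta\beta^{\top}$, so it equals $\beta\beta^{\top}$. Then the $7\times7$ matrix $T$ is a sum of six matrices of rank one. This contradicts its positive definiteness. ∎

### A.8 Two Selection Variables

*Proof of Theorem 4.* By (4), selection is undetectable exactly when $\Sigma[B]$ reduces to $\emptyset$, where $B=\mathrm{Sel}(\mathbb G)$. We can compute $\Sigma[B]=\Gamma(B)$ in polynomial time, and a reduction with its loop systems is a certificate. So detectability is in coNP. For hardness, we reduce from 3-SAT.

**The formula.** Start with a 3-CNF formula in which no clause repeats a variable. Add a new literal $\neg t$ to each clause, and add the clause $(t)$. Following Tovey (1984), replace each variable with copies tied together by a cycle of implications. Use a different copy for each occurrence, and use at least three copies. The resulting formula $\Phi$ is satisfiable exactly when the original is, and it has three properties:

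- Each clause has at most four literals, on distinct variables, and each literal occurs in at most two clauses.
- Any two clauses share at most one variable.
- The all-false assignment satisfies every clause except one, called $c^*$.

**The graph $H$.** Create a *clause edge* $a_cb_c$ for each clause $c$ and a *variable edge* $y_jz_j$ for each variable $x_j$. For each literal $\lambda\in\{x_j,\neg x_j\}$, make
$$Q_\lambda=\{y_j,z_j\}\cup\bigcup_{c\ni\lambda}\{a_c,b_c\}$$
a clique. Call an edge created so far *auxiliary* if it is neither a clause edge nor a variable edge. For each auxiliary edge $e=uv$, add two vertices $p_e,q_e$ and make $Q_e=\{u,v,p_e,q_e\}$ a clique.

Now list the following *blocks* in order: all singletons $\{a_c\}$ and $\{b_c\}$, all pairs $\{y_j,z_j\}$, and all pairs $\{p_e,q_e\}$. Insert two new *spacer* vertices after each block. Call the resulting sequence $v_1,\dots,v_n$, and put $V=\{v_1,\dots,v_n\}$. Add the *cycle edges* $v_{i-1}v_i$, with $v_0=v_n$, where they are not already present.

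A clause vertex meets at most 16 auxiliary edges, so its degree is at most $3+3\cdot16=51$. All other degrees are smaller.

**No clique contains two cycle edges.** A cycle edge at a spacer is a maximal clique. The common neighbors of $p_e$ and $q_e$ are the endpoints of $e$, and $e$ is not a cycle edge. The common neighbors of $y_j$ and $z_j$ are clause vertices, whose cycle edges all lead to spacers. This proves the claim.

A non-empty proper subset $K\subset V$ meets at least $|K|+1$ cycle edges, so it has no tough cover. Hence $\mathrm{core}(H)=\emptyset$ if $V$ is removable, and $\mathrm{core}(H)=V$ otherwise.

**The following are equivalent:** (i) $\Phi$ is satisfiable; (ii) $V$ is removable; (iii) $n$ cliques cover the edges of $H$.

Given any assignment, define a clique $F_{v_i}$ containing $v_{i-1}v_i$ as follows:

- If this edge meets a spacer, take the edge itself.
- If it is $p_eq_e$, take $Q_e$.
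- If it is $y_jz_j$, take $Q_\lambda$ for the true literal $\lambda$ of $x_j$.

These cliques cover every edge except possibly the clause edges of unsatisfied clauses. Their directed graph contains the cycle $v_1\to\dots\to v_n\to v_1$. Thus (i) implies (ii), and (ii) clearly implies (iii).

Assume (iii). Each of the $n$ cycle edges lies in exactly one of the $n$ cliques, and each clique contains exactly one cycle edge. By the description of common neighbors above, a clique containing $a_cb_c$ must contain a variable edge $y_jz_j$ with $x_j$ occurring in $c$. If that clique also contains $a_{c'}b_{c'}$, then $a_c$ and $a_{c'}$ are adjacent, so $c$ and $c'$ share a literal. They share at most one variable, so this is a literal of $x_j$. All clauses covered by that clique therefore contain the same literal of $x_j$. Making these literals true satisfies $\Phi$.

**The directed graph.** Take the cliques $F_{v_i}$ of the all-false assignment. For $i\ge2$, put $\mathrm{Pa}(v_i)=F_{v_i}\setminus\{v_i\}$. By the order of the blocks, all of these parents precede $v_i$. Give $v_1$ no parents, and add selection variables with
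$$\mathrm{Pa}(s_1)=\{v_1,v_n\},\qquad \mathrm{Pa}(s_2)=\{a_{c^*},b_{c^*}\}.$$
This is a DAG in which every observable is an ancestor of $s_1$. Its moral graph restricted to $V$ is $H$, so it represents $H$. By (4), selection is detectable exactly when $\Phi$ is unsatisfiable.

For the cyclic case, replace $s_1$ with the edge $v_n\to v_1$. Every observable is then an ancestor of $s_2$, and the graph again represents $H$. ∎

*Proof of Corollary 1.* Take two consecutive spacers $\sigma,\sigma'$, so that $F_{\sigma'}=\{\sigma,\sigma'\}$. Let $H^+$ be $H$ with a new vertex $r$ adjacent to both. Let $\mathbb M$ be the mixed graph in which the edges of $H$ are undirected and $r\to\sigma$, $r\to\sigma'$.

If $\Phi$ is satisfiable, take the loop system from a satisfying assignment and add $r$ to $F_{\sigma'}$. Set $\mathrm{Pa}(v)=F_v\setminus\{v\}$ for $v\in V$, and give $r$ no parents. By (2), this graph represents $H^+$ without selection. Its MAAG is $\mathbb M$.

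(a) Add $\sigma\to r\leftarrow\sigma'$ to the DAG of Theorem 4. The result represents $H^+$, so no vertex is cleared. In an acyclic explanation, terminal components are single vertices. Only $r$ is simplicial in $H^+$, and no vertex is simplicial in $H$. By Lemma 2, every acyclic explanation therefore selects all of $V$.

FCI orients every endpoint that is shared by all acyclic explanations (Zhang, 2008), so it places a tail at $\sigma$ on the edge $\sigma r$. If $\Phi$ is unsatisfiable, then $C=V$, and this tail appears in every explanation. If $\Phi$ is satisfiable, then $\mathbb M$ has an arrowhead there.

(b) It remains to show that $\Phi$ is satisfiable if $\mathbb M$ is the MAAG of some graph. The arrowhead gives $\sigma\notin\mathrm{Anc}(\{r\}\cup\boldsymbol S)$. If one endpoint of an undirected edge is unselected, then both endpoints are unselected and mutually ancestral. Since $H$ is connected, $V$ is a terminal component of $\boldsymbol O=V\cup\{r\}$.

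The tail at $r$ gives $\mathrm{cl}(\{v\})=\boldsymbol O$ for every $v\in V$. So $\Gamma(\boldsymbol O)[V]=H$ by (3). Lemma 7 now supplies $n$ cliques that cover the edges of $H$, and hence $\Phi$ is satisfiable. ∎
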